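\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{dfn}[theorem]{Definition}

\begin{document}
\title{The Arity of Weak Near Unanimity Polymorphisms of Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a digraph with $n$ vertices admits an idempotent weak near unanimity polymorphism. We ask how large its arity $k\ge 3$ may have to be. The bound of Barto and Kozik is linear in $n$. We show that the worst case is $(1+o(1))(n\ln n)^{1/3}$, also for cores, and that for almost all $n$ it is exactly the first prime $q$ with $2^2+3^2+5^2+\dots+q^2>n$. The smallest digraph that has such a polymorphism, but none of arity $k$, has exactly $p^2+p$ vertices, where $p$ is the least prime factor of $k$. For general relational structures we find the exact size needed for each possible set of arities, and the worst case is $(1+o(1))(n\ln n)^{1/2}$. For the list polymorphisms of Feder, Kinne, Murali and Rafiey, which vary along the input digraph, the worst case is the first prime above $\sqrt n$, for every $n\ge 51$.
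\end{abstract}

\section{Introduction}

All digraphs and relational structures in this paper are finite, and loops are allowed. We write $V(H)$ and $A(H)$ for the vertices and the arcs of a digraph $H$, and $|H|$ for the number of vertices. A \emph{homomorphism} from $G$ to $H$ is a map $V(G)\to V(H)$ that takes arcs to arcs, and $HOM(H)$ is the problem of deciding whether an input $G$ has one. A digraph is a \emph{core} if all its homomorphisms to itself are bijective. Every problem $HOM(H)$ coincides with the problem for a core.

A \emph{polymorphism} of arity $k$ of a digraph or relational structure is a $k$-ary operation on its elements that preserves every relation when applied coordinatewise. For $k\ge 3$, a polymorphism $\phi$ is a \emph{weak near unanimity} polymorphism (a weak NU, or weak $k$-NU) if for all $a,b$
\[
\phi(a,\dots,a)=a \quad\text{and}\quad \phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b).
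\]
The first condition is called \emph{idempotence}, and we always require it.

Hell and Ne\v{s}et\v{r}il \cite{HN} classified the complexity of $HOM(H)$ for graphs. Feder and Vardi \cite{FV} conjectured a dichotomy for all relational structures and reduced the conjecture to digraphs. Bulatov \cite{Bul} and Zhuk \cite{Zhuk} proved it: for a core $H$, the problem $HOM(H)$ is in $P$ if $H$ has a weak NU, and is $NP$-complete otherwise.

Feder, Kinne, Murali and Rafiey \cite{FKMR} proposed a combinatorial algorithm that works directly on a digraph $H$ with a given weak $k$-NU. (Willard \cite{Wil} refuted its early versions. Nothing below depends on the algorithm.) They state its running time as $\mathcal{O}(|G|^4|H|^{k+4})$. The arity enters the exponent because the algorithm handles the whole table of the polymorphism, and they give no bound on it. This raises the following question.
\begin{center}
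\emph{How large an arity can a digraph with $n$ vertices force?}
\end{center}

Mar\'oti and McKenzie \cite{MM} showed that weak NUs exist under the algebraic condition for tractability, with a very large bound on the arity. Barto and Kozik \cite{BK} showed that every prime arity greater than the number of elements will do. Zhuk \cite{ZhukS} described the algebraic obstruction to each single arity, and we use his description below. As far as we know, no sublinear bound has appeared. For near unanimity polymorphisms the corresponding question has been studied, and the answer is doubly exponential \cite{ZhukNU,BD}.

One might expect digraphs to behave like all other structures, since the translation of Bul\'in, Deli\'c, Jackson and Niven \cite{BDJN} from structures to digraphs preserves the arities of weak NUs. It turns out that the two growth rates differ, and that both are far below linear. Let $\kappa(H)$ be the least arity of a weak NU of $H$. Let $q(n)$ be the least prime $q$ for which the sum of $p^2$ over the primes $p\le q$ exceeds $n$.

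\begin{theorem}\label{main}
Let $K(n)$ be the largest value of $\kappa(H)$ over all digraphs $H$ with at most $n$ vertices that admit a weak NU. Then
\[
K(n)=(1+o(1))\,(n\ln n)^{1/3},
\]
and $K(n)=q(n)$ for all but $\mathcal{O}(x/\log x)$ of the integers $n\le x$. Both statements also hold if $H$ ranges over cores only.
\end{theorem}

When the arity is prescribed in advance, we obtain the exact threshold.

\begin{theorem}\label{single}
Let $k\ge 3$ and let $p$ be the least prime factor of $k$. The smallest digraph that admits a weak NU but no weak $k$-NU has exactly $p^2+p$ vertices.
\end{theorem}

For example, a digraph with at most $11$ vertices that has a weak NU has a ternary one, and this fails for $12$ vertices. The value $6$ for $p=2$ is in line with the computer search of Barto and Stanovsk\'y \cite{BS}.

A relational structure is \emph{binary} if its relations have arity at most two. If a structure has a weak NU, then the arities of its weak NUs are the integers $k\ge3$ with no factor in a certain finite set of primes (Lemma \ref{spectrum}). We determine the exact cost of each such set.

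\begin{theorem}\label{structures}
Let $p_1>p_2>\dots>p_m$ be primes, $m\ge 1$. Consider the relational structures that have a weak $k$-NU for precisely those $k\ge 3$ that are divisible by no $p_i$. The smallest such structure and the smallest such binary structure have exactly
\[
\sum_{i=1}^m\max(p_i-i+1,\,0)\qquad\text{and}\qquad \sum_{i=1}^m\max(p_i^2-i+1,\,0)
\]
elements, respectively. The largest value of $\kappa$ over all structures with at most $n$ elements that admit a weak NU is $(1+o(1))(n\ln n)^{1/2}$.
\end{theorem}

A distinctive feature of \cite{FKMR} is that the polymorphism may change from one vertex of the input to the next. Let $G,H$ be digraphs, with a nonempty list $L(x)\subseteq V(H)$ for each $x\in V(G)$. A \emph{list weak $k$-NU} of $(G,H,L)$ consists of an operation $f_x:L(x)^k\to L(x)$ for each $x$, satisfying the weak NU identities. We require $f_x(a_1,\dots,a_k)f_y(b_1,\dots,b_k)\in A(H)$ whenever $xy\in A(G)$ and all $a_ib_i\in A(H)$. For these objects we find a third growth rate.

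\begin{theorem}\label{lists}
Suppose $(G,H,L)$ has a list weak NU and all lists have at most $n$ elements. Then it has a list weak $k$-NU for every $k\ge 3$ whose prime factors all exceed $\sqrt n$. For every $n\ge 51$ there is an instance with $|H|=n$ that has list weak NUs of these arities and of no others.
\end{theorem}

\paragraph{High Level View}
An arity $k$ is missing when, for some prime $p$ dividing $k$, the polymorphisms act on part of the structure as they would on a vector space over $\Z_p$. To force a large arity, a structure must hold such a space for every small prime. The upper bounds on the arity come from counting the elements that these spaces occupy.

\paragraph{Different primes}
The spaces are quotients of subsets, and the subsets may overlap heavily. We choose a random representative for each point of each space. Two spaces for different primes then share at most one representative on average.

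\paragraph{One prime}
We view the ternary polymorphisms as the solutions of a homomorphism problem, and shrink its lists as far as possible while keeping the equation $x+y=z$. This follows the method that Kazda \cite{Kaz} used for conservative binary structures. If no list maps onto a plane, then two solutions can be glued into one that violates the equation. This accounts for $p^2$ elements. A second gluing argument shows that the arcs must distinguish three directions in a plane, and with a single relation this costs $p$ more vertices.

\section{Necessary Definitions}

Let $\bS$ be a structure with set of elements $V$, and let $\cC$ be the set of its idempotent polymorphisms. A subset of a power of $V$ is \emph{closed} if it is preserved by every member of $\cC$, applied coordinatewise. Singletons are closed. So is any relation defined from closed relations by conjunction and existential quantification.

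\begin{dfn}[$p$-space]
Let $p$ be a prime. A \emph{$p$-space} of $\bS$ is a closed set $B\subseteq V$ with a surjection $\varphi:B\to M$, where $M=\Z_p^j$ and $j\ge1$, such that the following hold.
\begin{itemize}
\item For every $t\in\cC$, of arity $r$ say, there are endomorphisms $t_1,\dots,t_r$ of $M$, whose sum is the identity, with $\varphi(t(b_1,\dots,b_r))=\sum_i t_i\varphi(b_i)$ for all $b_i\in B$. We say that $t$ \emph{acts on $M$} as $\sum_i t_ix_i$.
\item Some $d\in\cC$ acts on $M$ as $x-y+z$.
\end{itemize}
The \emph{order} of the space is $|M|$, and its \emph{blocks} are the fibres of $\varphi$. We write $P(\bS)$ for the set of primes $p$ such that $\bS$ has a $p$-space.
\end{dfn}

In an abelian group of order prime to $k$, the \emph{average} of $x_1,\dots,x_k$ is $k^{-1}(x_1+\dots+x_k)$.

\begin{obs}[cf.\ {\cite[Lemma 4.1]{ZhukS}}]\label{average}
If $\bS$ has a weak $k$-NU $\phi$ and a $p$-space, then $p\nmid k$ and $\phi$ acts on the space as the average.
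\end{obs}
Indeed, the weak NU identities with $\varphi(a)=0$ show that the $k$ coefficients of $\phi$ are equal, and their sum is the identity.

Apart from the prime number theorem, the only outside result we use is \cite[Lemma 4.5]{ZhukS}. In our terms it says the following. \emph{If $k\ge3$ and $\bS$ has no weak $k$-NU, then either $\bS$ has a $p$-space for a prime $p$ dividing $k$, or some closed subset of $V$ has a quotient with at least two elements on which every member of $\cC$ acts as a projection.} (A $p$-space is called there a $p$-affine algebra in $\mathrm{HS}(V;\cC)$.) A weak NU cannot act as a projection. Together with Observation \ref{average} this gives the next lemma.

\begin{lemma}[Zhuk]\label{spectrum}
Suppose $\bS$ has a weak NU and $k\ge3$. Then $\bS$ has a weak $k$-NU if and only if no prime in $P(\bS)$ divides $k$.
\end{lemma}
In particular, the set of arities determines $P(\bS)$.

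\paragraph{Notation}
For a pair $(x,y)$ in an abelian group let $\sigma_1(x,y)=x$, $\sigma_2(x,y)=y$ and $\sigma_3(x,y)=x+y$. For integers $s_1>\dots>s_m\ge2$ let
\[
N(s_1,\dots,s_m)=\sum_{i=1}^m\max(s_i-i+1,0)=\max_{1\le j\le m}\Big(s_1+\dots+s_j-\binom j2\Big).
\]
The two expressions agree because $s_i-i+1$ decreases with $i$.

\begin{dfn}[net]
The \emph{net} of $p$ is the set $\Z_p^2$ with the equivalence relations $\theta_r=\{(a,b)\mid\sigma_r(a)=\sigma_r(b)\}$, $r=1,2,3$.
\end{dfn}
The net of $2$ appears in the examples of Kazda \cite{Kaz} and Willard \cite{Wil}.

\begin{obs}\label{net}
Let $p$ divide $k$. Then none of the following has a weak $k$-NU: the relation $x+y=z$ on $\Z_p$, the net of $p$, and a disjoint union of nets that includes the net of $p$.
\end{obs}
\pf A weak $k$-NU $\phi$ of the first structure is additive, so $1=\phi(1,\dots,1)=k\,\phi(1,0,\dots,0)=0$. A weak $k$-NU of the net induces, through $\sigma_1,\sigma_2,\sigma_3$, weak NU operations on $\Z_p$ with $\phi_1(\bar x)+\phi_2(\bar y)=\phi_3(\bar x+\bar y)$. Setting $\bar x$ or $\bar y$ to zero shows that the three are equal, and we are back in the first case. In a disjoint union, the net with origin $o$ is the set of all $b$ with $o\,\theta_1\,a\,\theta_2\,b$ for some $a$, so it is closed. \qed

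\subsection{Main Constructions}\label{constructions}

Fix a nonempty set $P$ of primes $p_1>\dots>p_m$. The constructions are verified in Subsection \ref{verify}.

\paragraph{The structures $\bS_P$ and $\mathbb{B}_P$}
Given $s_1>\dots>s_m\ge2$, form a graph on $\{1,\dots,m\}$ in which $j<i$ are adjacent when $j\le s_i$. It has $\sum_i\min(s_i,i-1)$ edges. Since the $s_i$ are distinct, the degree of $j$ is at most $\min(s_j,j-1)+\max(s_j-j,0)\le s_j$. Let $X_j$ consist of the edges at $j$ together with enough new elements to make $|X_j|=s_j$. Any two of these sets share at most one element, and their union has $N(s_1,\dots,s_m)$ elements.

For $\bS_P$ take $s_i=p_i$, identify $X_i$ with $\Z_{p_i}$, and for each $i$ add the relation $x+y=z$ on $X_i$. For the binary structure $\mathbb{B}_P$ take $s_i=p_i^2$, and for each $i$ add the three relations of the net of $p_i$ on $X_i$.

\paragraph{The digraph $D_P$}
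For each $p\in P$ take the \emph{points} $a\in\Z_p^2$ and $p$ further vertices $[c]$, $c\in\Z_p$. The arcs are
\[
(x,y)\to(y,\,x+y)\qquad\text{and}\qquad (x,y)\to[x].
\]
The digraph $D_P$ is the disjoint union of these parts. It has $\sum_{p\in P}(p^2+p)$ vertices.

\paragraph{The core $H_P$}
We use oriented paths of the kind found in \cite{FV,BDJN}. The path $Q_\infty$ has vertices $t_0,\dots,t_8$, $u_1,\dots,u_6$, $v_1,\dots,v_6$. Its arcs are $t_0t_1$, $t_7t_8$, and $t_hu_h$, $v_hu_h$, $v_ht_{h+1}$ for $1\le h\le6$. For $1\le s\le 6$, the path $Q_s$ is a copy of $Q_\infty$ with $u_s,v_s$ deleted and the arc $t_st_{s+1}$ added. The seven paths are disjoint, and $w_s$ denotes the vertex $t_0$ of $Q_s$. Every arc of $H_P$ goes up by one level, and the levels are as follows.
\begin{itemize}
\item Level $0$ consists of the points of $\Z_p^2$, for all $p\in P$.
\item Level $1$ consists of a vertex $*$ and the \emph{lines} $(p,r,c)$, where $p\in P$, $r\in\{1,2,3\}$ and $c\in\Z_p$. We call $r$ the \emph{class} of the line. A point $a\in\Z_p^2$ has arcs to $*$ and to the three lines $(p,r,\sigma_r(a))$.
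\item Levels $2$ to $10$ hold the seven paths. Every vertex of level $1$ has an arc to $w_\infty$, and every line of class $r$ has an arc to $w_r$. The lines $(p,1,0)$, $(p,2,0)$, $(p,3,1)$ have arcs to $w_4$, $w_5$, $w_6$, respectively.
\end{itemize}
The paths have $21+6\cdot 19=135$ vertices, so $|H_P|=\sum_{p\in P}(p^2+3p)+136$.

\subsection{Examples}

The digraph $D_{\{2\}}$ consists of a loop, a directed triangle and two sinks. Its weak NUs have exactly the odd arities. The table shows the least size at which a structure with a weak NU can have $\kappa\ge k$. The ranges in the last column come from the binary column and from $D_P$.

\begin{center}
\begin{tabular}{c|l|c|c|c}
$k$ & primes needed & any structure & binary structure & digraph\\ \hline
4 & 3 & 3 & 9 & 12\\
5 & 2, 3 & 4 & 12 & 12 to 18\\
7 & 2, 3, 5 & 7 & 35 & 35 to 48\\
11 & 2, 3, 5, 7 & 12 & 81 & 81 to 104\\
13 & 2, 3, 5, 7, 11 & 20 & 198 & 198 to 236
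\end{tabular}
\end{center}
Thus a digraph with $197$ vertices and a weak NU has one of arity at most $11$, where the bound of \cite{BK} gives $199$.

\section{Proofs}

We first derive the theorems from four lemmas, which are proved in the subsections below.

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
For a prime $q\ge5$ let $P_q$ be the set of primes up to $q$, and let $W_q=\sum_{p\in P_q}p^2$. If $\kappa(H)>q$ then $H$ has no weak NU of arity $4$ or of an odd prime arity up to $q$. So $P_q\subseteq P(H)$ by Lemma \ref{spectrum}, and Lemmas \ref{overlap} and \ref{square} give
\[
|H|\ \ge\ W_q-\binom{|P_q|}2 .
\]
On the other hand, by Lemma \ref{correct}, $H_{P_q}$ is a core for which $\kappa$ is the first prime after $q$, and
\[
|H_{P_q}|\ \le\ W_q+3q|P_q|+136 .
\]
Both bounds are $W_q+\mathcal{O}(q^2/\log q)$.

The integers $n$ with $q(n)=q$ form the interval $[W_q-q^2,W_q)$. Apply the first bound to $q$ and the second to the preceding prime. We get $K(n)=q$ throughout this interval, except for $\mathcal{O}(q^2/\log q)$ values at its ends. Since $K$ is monotone, for large $q$ the exceptional values of $K(n)$ lie between the primes preceding and following $q$. The same argument applies to cores.

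By the prime number theorem $W_q\sim q^3/(3\ln q)$, and the ratio of consecutive primes tends to $1$. Hence $K(n)\sim q(n)\sim(n\ln n)^{1/3}$. With $q=q(x)$, the number of exceptions up to $x$ is $\mathcal{O}(|P_q|\,q^2/\log q)=\mathcal{O}(x/\log x)$. \qed

\noindent\textbf{Proof of Theorem \ref{single}.}
By Lemma \ref{correct}, $D_{\{p\}}$ has a weak NU and no weak $k$-NU. Conversely, by Lemma \ref{spectrum} any such digraph has a $p'$-space for a prime $p'$ dividing $k$. By Lemma \ref{extra} it has at least $p'^2+p'\ge p^2+p$ vertices. \qed

\noindent\textbf{Proof of Theorem \ref{structures}.}
A structure with the stated arities has a $p_i$-space for every $i$. Its order is at least $p_i$, and in the binary case it can be taken to be at least $p_i^2$ by Lemma \ref{square}. Applying Lemma \ref{overlap} to the first $j$ spaces, for each $j$, gives the lower bounds $N(p_1,\dots,p_m)$ and $N(p_1^2,\dots,p_m^2)$. They are attained by $\bS_P$ and $\mathbb{B}_P$, by Lemma \ref{correct}.

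For a prime $q\ge5$ we have $\kappa(\bS)>q$ if and only if $P_q\subseteq P(\bS)$. By the same argument, $\bS_{P_q}$ is a smallest structure with this property. Its size is $\sum_{p\le q}p-\mathcal{O}(|P_q|^2)\sim q^2/(2\ln q)$, and the last statement follows. \qed

\noindent\textbf{Proof of Theorem \ref{lists}.}
Form a binary structure $\bS$ on the pairs $(x,a)$ with $a\in L(x)$. It has the unary relation $\{x\}\times L(x)$ for each vertex $x$ of $G$, and the relation $\{((x,a),(y,b))\mid ab\in A(H)\}$ for each arc $xy$ of $G$. A weak $k$-NU of $\bS$ restricts to a list weak $k$-NU. Conversely, the given list weak NU extends to a weak NU $\phi$ of $\bS$. To see this, order $V(G)$, and on a tuple involving several vertices of $G$ let $\phi$ return the first entry with the least vertex.

Suppose there is no list weak $k$-NU. By Lemmas \ref{spectrum} and \ref{square}, $\bS$ has a $p$-space $(B,\varphi)$ of order at least $p^2$, for some $p$ dividing $k$. If $b,b'\in B$ lie over vertices $x<x'$, then $\phi(b,\dots,b,b')=b$, and so $\varphi(b)=\varphi(b')$ by Observation \ref{average}. As $\varphi$ is not constant, $B$ lies over a single vertex. Hence $p^2\le n$.

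For the second statement let $P$ be the set of primes $p\le\sqrt n$ and let $q=\max P$. Then $3\sum_{p\in P}p\le n$. Indeed, for $q=7$ the left side is $51$, and for $q\ge11$ it is at most $3+3(q+1)^2/4\le q^2$. So in a set of $n$ vertices we can choose distinct vertices $\ell(p,r,c)$ for $p\in P$, $r\in\{1,2,3\}$, $c\in\Z_p$. For each $p\in P$ we also choose any copy of $\Z_p^2$ in the same set. The arcs of $H$ go from each $a\in\Z_p^2$ to the three vertices $\ell(p,r,\sigma_r(a))$.

Let $G$ be the disjoint union, over $p\in P$, of the stars with arcs $x_py_{p,r}$, $r=1,2,3$. Put $L(x_p)=\Z_p^2$ and $L(y_{p,r})=\{\ell(p,r,c)\mid c\in\Z_p\}$. If no $p\in P$ divides $k$, averaging in every list is a list weak $k$-NU. In any list weak $k$-NU the operation $f_{x_p}$ preserves the net of $p$, so $p\nmid k$ by Observation \ref{net}. \qed

\subsection{Spaces for Different Primes}

\begin{lemma}\label{overlap}
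Suppose $\bS$ has a weak NU and has spaces of orders $s_1,\dots,s_j$ for $j$ distinct primes. Then $|V|\ge s_1+\dots+s_j-\binom j2$.
\end{lemma}
\pf From every block of every space pick one element, uniformly and independently. Let $T_i$ be the set of $s_i$ elements picked from the $i$-th space. Since $|V|\ge\sum_i|T_i|-\sum_{i<i'}|T_i\cap T_{i'}|$, it is enough to show that each intersection has expected size at most $1$.

Consider two of the spaces, $\varphi:B\to M$ and $\varphi':B'\to M'$, with chosen sets $T,T'$. We may assume that $C=B\cap B'$ is nonempty. Let $Z=\{(\varphi(c),\varphi'(c))\mid c\in C\}$, and let $k$ be the arity of a weak NU. As $C$ is closed, Observation \ref{average} shows that $Z$ is preserved by the $k$-ary average.

It follows that $Z$ is a coset of a subgroup. Indeed, translate $Z$ so that it contains $0$. The map $z\mapsto k^{-1}z$ sends $Z$ injectively into itself, so $kZ=Z$. For $z,z'\in Z$ we have $k^{-1}(z+z')\in Z$, and hence $z+z'\in Z$. Since $|M|$ and $|M'|$ are coprime, we conclude that $Z=X\times X'$ for some $X\subseteq M$ and $X'\subseteq M'$.

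The set $C$ meets exactly $|X|$ blocks of $B$, so $|T\cap C|\le|X|$. Every block of $B'$ that meets $C$ has at least $|X|$ elements, so each $c\in C$ lies in $T'$ with probability at most $1/|X|$. As $T$ and $T'$ are independent, the expected size of $T\cap T'$ is at most $1$. \qed

\subsection{One Prime in a Binary Structure}\label{binary}

Let $\bS$ be a binary structure with a $p$-space. Choose a $p$-space $\varphi:C\to M$ with $|M|$ minimum and, subject to that, $|C|$ minimum. Let $d\in\cC$ act on $M$ as $x-y+z$, and let $R$ be the ring generated by all the coefficients $t_i$.

The members of $\cC$ act coordinatewise on the powers of $M$. The nonempty subsets that they preserve are exactly the cosets of $R$-submodules. Indeed, a set preserved by $d$ is a coset of a subgroup. The actions commute with translations, so the subgroup is preserved too, and hence it is stable under each $t_i$. The converse is clear. In particular, the preimage of a nonzero submodule of $M$ is again a $p$-space, so $M$ is a simple module.

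Call a nonzero proper submodule of $M^2$ a \emph{direction}. Two distinct directions have sum $M^2$, because $M^2$ has length two. The kernels $\lambda_1,\lambda_2,\lambda_3$ of $\sigma_1,\sigma_2,\sigma_3$ are distinct directions.

Pick $a,b\in C$ with $\varphi(a)=0\ne\varphi(b)$, and put $v_1=(a,b,a)$, $v_2=(a,a,b)$, $v_3=(a,b,b)$. Every ternary $g\in\cC$ satisfies
\begin{equation}\label{sum}
\varphi(g(v_1))+\varphi(g(v_2))=\varphi(g(v_3)).
\end{equation}
Put $\pi(g)=(\varphi(g(v_1)),\varphi(g(v_2)))$, so that $\varphi(g(v_r))=\sigma_r(\pi(g))$. The ternary members of $\cC$ form a closed subset of $V^{V^3}$, and $\pi$ commutes with the operations of $\cC$. The three projections are sent to $(0,0)$, $(\varphi(b),0)$ and $(0,\varphi(b))$. Hence $\pi$ is onto $M^2$.

Let $F$ be an inclusion-minimal closed set of ternary members of $\cC$ with $\pi(F)=M^2$. For a triple $v\in V^3$ put
\[
L(v)=\{g(v)\mid g\in F\},\qquad \Phi_v(c)=\{\pi(g)\mid g\in F,\ g(v)=c\}\quad\text{for } c\in L(v).
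\]
Each list $L(v)$ is closed, and each $\Phi_v(c)$ is a coset of a submodule.

\begin{claim}\label{types}
The following hold.
\begin{enumerate}
\item[(a)] For each $v$, the sets $\Phi_v(c)$ are cosets of one submodule $\Lambda_v$.
\item[(b)] If $D\subseteq L(v)$ is closed and the sets $\Phi_v(c)$, $c\in D$, cover $M^2$, then $D=L(v)$.
\item[(c)] If $\Lambda_u+\Lambda_v=M^2$, $c\in L(u)$ and $c'\in L(v)$, then some $g\in F$ has $g(u)=c$ and $g(v)=c'$.
\item[(d)] $\Lambda_{v_r}=\lambda_r$ for $r=1,2,3$.
\end{enumerate}
\end{claim}
\pf (a) Let $\Phi_v(c_0)$ be a largest of these sets, and let it be a coset of $\Lambda_v$. Let $F'$ be the set of $g\in F$ with $\pi(g)+\Lambda_v\subseteq\Phi_v(g(v))$.

The set $F'$ is closed. To see this, take $g_1,\dots,g_r\in F'$, $t\in\cC$ and $\delta\in\Lambda_v$. Choose $g_i'\in F$ with $g_i'(v)=g_i(v)$ and $\pi(g_i')=\pi(g_i)+\delta$. Then $t(g_1',\dots,g_r')$ and $t(g_1,\dots,g_r)$ agree at $v$, and their images under $\pi$ differ by $\delta$.

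Now fix $h\in F$ with $h(v)=c_0$, and let $g\in F$. For each $\delta\in\Lambda_v$ there is $h'\in F$ with $h'(v)=c_0$ and $\pi(h')=\pi(h)+\delta$. Then $d(h',h,g)$ agrees with $d(h,h,g)$ at $v$ and has image $\pi(g)+\delta$. So $d(h,h,g)$ lies in $F'$, and its image is $\pi(g)$. Thus $\pi(F')=M^2$, and $F'=F$ by minimality. Every $\Phi_v(c)$ therefore contains a coset of $\Lambda_v$, and equals it by the choice of $c_0$.

(b) The set $\{g\in F\mid g(v)\in D\}$ is closed and is mapped onto $M^2$, so it is $F$.

(c) Apply (b) to $D=\{g(v)\mid g\in F,\ g(u)=c\}$. Its cosets cover $\Phi_u(c)+\Lambda_v=M^2$.

(d) The value $g(v_r)$ determines $\sigma_r(\pi(g))$, so $\Lambda_{v_r}$ is $\lambda_r$ or $0$. Suppose it is $0$, and take $r'\ne r$. The elements $c$ with $\Phi_{v_r}(c)\subseteq\lambda_{r'}$ form a proper closed subset of $L(v_r)\subseteq C$. This subset is mapped by $\varphi$ onto $\sigma_r(\lambda_{r'})=M$, contrary to the choice of $C$. \qed

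Call $v$ a \emph{plane triple} if $\Lambda_v=0$. In this case we regard $\Phi_v$ as a map from $L(v)$ onto $M^2$. It makes $L(v)$ a $p$-space of order $|M|^2$.

\begin{lemma}\label{square}
There is a plane triple. Thus a binary structure with a $p$-space has one of order at least $p^2$.
\end{lemma}
\pf Suppose there is none. Choose $h_0,h_1\in F$ with $\pi(h_0)=0$ and $\pi(h_1)\notin\lambda_3$, and define
\begin{equation}\label{glue}
g(v)=\begin{cases}h_1(v)&\text{if }\Lambda_v=\lambda_3,\\ h_0(v)&\text{otherwise.}\end{cases}
\end{equation}
On any two triples, $g$ agrees with a member of $F$. This is clear if they fall under the same case, and otherwise it follows from Claim \ref{types}(c). As $\bS$ is binary, $g$ is an idempotent polymorphism. But Claim \ref{types}(d) gives $\varphi(g(v_1))=\varphi(g(v_2))=0\ne\varphi(g(v_3))$, contrary to (\ref{sum}). \qed

\subsection{One Prime in a Digraph}

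\begin{lemma}\label{extra}
A digraph $H$ with a $p$-space has at least $p^2+p$ vertices.
\end{lemma}
\pf Suppose $|H|<p^2+p$, and keep the notation of Subsection \ref{binary}. By Lemma \ref{square} we have $|M|^2\le|H|$, so $M=\Z_p$. The triples are the vertices of the digraph $H^3$, and the members of $F$ are homomorphisms from $H^3$ to $H$.

We first shrink the list of each plane triple to one vertex per block. We do this with a minimal polynomial retraction, as in tame congruence theory \cite{HM}. A \emph{shift by $\delta\in M^2$} is a map $\tau:F\to F$ of the form $\tau(g)=t(g,g_1,\dots,g_r)$, with $t\in\cC$ and fixed $g_i\in F$, such that $\pi(\tau(g))=\pi(g)+\delta$ for all $g$. Shifts can be composed. The map $g\mapsto d(h',h,g)$ is a shift by $\pi(h')-\pi(h)$, so every $\delta$ occurs.

A shift acts on each list by $\tau_v(c)=t(c,g_1(v),\dots,g_r(v))$, and $\Phi_v(\tau_v(c))=\Phi_v(c)+\delta$. It also preserves arcs: if $uv\in A(H^3)$ and $cc'\in A(H)$ with $c\in L(u)$, $c'\in L(v)$, then $\tau_u(c)\tau_v(c')\in A(H)$.

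Choose a shift $e$ by $0$ with $\sum_v|e_v(L(v))|$ minimum. Replacing $e$ by a power, we may assume that each $e_v$ is the identity on its image $U_v=e_v(L(v))$. Note that $\pi(e(F))=M^2$ and $U_v=\{h(v)\mid h\in e(F)\}$.

\begin{claim}\label{transversal}
For every shift $\tau$ and triple $v$, the map $e_v\tau_v$ permutes $U_v$. If $u$ is a plane triple, then $\Phi_u$ maps $U_u$ bijectively onto $M^2$.
\end{claim}
\pf Let $\tau$ be a shift by $\delta$ and $\tau'$ a shift by $-\delta$. Then $\tau'e\tau e$ is a shift by $0$, and its image at $v$ has at most $|e_v\tau_v(U_v)|\le|U_v|$ elements. By the choice of $e$, equality holds for all $v$. This proves the first statement. For a plane triple $u$ it follows that the $p^2$ fibres of $\Phi_u$ in $U_u$ have equal sizes. Since $|H|<2p^2$, they are singletons. \qed

Let $\alpha$ be an arc of $H^3$ between a plane triple $u$ and a triple $v$. Say that $b\in L(u)$ is \emph{joined} to $c\in L(v)$ if $H$ has an arc between them oriented like $\alpha$. Put
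\[
N_\alpha(c)=\{\Phi_u(b)\mid b\in L(u)\text{ is joined to }c\}.
\]
This is a coset of a subspace of $M^2$, and it contains $\Phi_v(c)$.

\begin{claim}\label{arcs}
The sets $N_\alpha(c)$, $c\in U_v$, are exactly the cosets of one subspace $\Lambda_\alpha\supseteq\Lambda_v$. For $h,h'\in e(F)$, the vertex $h(u)$ is joined to $h'(v)$ if and only if $\pi(h)-\pi(h')\in\Lambda_\alpha$.
\end{claim}
\pf Choose $c_0\in U_v$ with $N_\alpha(c_0)$ largest, and let this set be a coset of $\Lambda_\alpha$. Take $g_0\in F$ with $g_0(v)=c_0$, and apply Claim \ref{transversal} to the shift $g\mapsto d(g_0,g_0,g)$. It shows that every $c\in U_v$ equals $e_v(d(c_0,c_0,c'))$ for some $c'\in U_v$. If $b_1,b_2$ are joined to $c_0$ and $b'$ is joined to $c'$, then $e_u(d(b_1,b_2,b'))$ is joined to $c$. So $N_\alpha(c)$ contains a coset of $\Lambda_\alpha$, and equals it by the choice of $c_0$.

As $\Phi_v(c)\subseteq N_\alpha(c)$, we get $\Lambda_v\subseteq\Lambda_\alpha$ and $N_\alpha(h'(v))=\pi(h')+\Lambda_\alpha$. This gives the first statement and the ``only if'' part of the second. Conversely, if $\pi(h)\in N_\alpha(h'(v))$, then some $b$ with $\Phi_u(b)=\pi(h)$ is joined to $h'(v)$. So $e_u(b)$ is joined to $e_v(h'(v))=h'(v)$, and $e_u(b)=h(u)$ by Claim \ref{transversal}. \qed

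If both ends of $\alpha$ are plane triples, the second statement of Claim \ref{arcs} shows that $\Lambda_\alpha$ is the same from either end. Call $\alpha$ \emph{tight} if $\Lambda_\alpha=0$. Both ends of a tight arc are plane triples. A \emph{cluster} is a weakly connected component of the digraph formed by the plane triples and the tight arcs.

\begin{claim}\label{three}
Some cluster is incident with three arcs whose subspaces $\Lambda_\alpha$ are three distinct directions.
\end{claim}
\pf Suppose not. Choose $h_0,h_1\in e(F)$ with $\pi(h_0)=0$ and $\pi(h_1)\notin\lambda_3$. For each direction $\lambda$ fix a line $\ell_\lambda$ of $M^2$, namely $\ell_{\lambda_3}=\pi(h_1)+\lambda_3$ and $\ell_\lambda=\lambda$ otherwise. Any two of these lines meet. So for each cluster $J$ there is $h_J\in e(F)$ with $\pi(h_J)\in\ell_\lambda$ for every direction $\lambda$ that occurs on an arc incident with $J$. Put $g(u)=h_J(u)$ for $u\in J$, and define $g$ by (\ref{glue}) on all other triples.

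Arcs with no plane end are preserved by $g$, as in Lemma \ref{square}. Let $\alpha$ be an arc between $u\in J$ and $v$. If $\Lambda_\alpha=0$, then $v\in J$ and $g$ agrees with $h_J$ at both ends. If $\Lambda_\alpha=M^2$, the arc is preserved by Claim \ref{arcs}. Suppose $\Lambda_\alpha$ is a direction $\lambda$. Then $v$ either lies in a cluster or has $\Lambda_v=\lambda$. In both cases $g(v)=h'(v)$ for some $h'\in e(F)$ with $\pi(h')\in\ell_\lambda$. Since $\pi(h_J)\in\ell_\lambda$, Claim \ref{arcs} applies again.

So $g$ is a polymorphism. It is idempotent because $L((c,c,c))=\{c\}$. The triples $v_1,v_2,v_3$ are not plane triples, so $g$ violates (\ref{sum}) as before. \qed

It remains to count vertices. We first show that all plane triples have the same list. Let $u,u'$ be two of them. Fewer than $p$ vertices lie outside $L(u')$, so the coset $\Phi_u(L(u)\cap L(u'))$ has at least $p^2-p+1>p$ elements. It is therefore $M^2$, and Claim \ref{types}(b) gives $L(u)\subseteq L(u')$. Call the common list $B$. The set $\{(\Phi_u(b),\Phi_{u'}(b))\mid b\in B\}$ is a coset with fewer than $p^3$ elements that projects onto $M^2$ on both sides. So $\Phi_u$ and $\Phi_{u'}$ differ by an affine bijection of $M^2$.

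Fix $u$ in the cluster given by Claim \ref{three}, and put $\psi=\Phi_u$. For $c\in V(H)$ let $N^-(c)$ be the image under $\psi$ of the set of in-neighbors of $c$ in $B$. Define $N^+(c)$ in the same way from out-neighbors.

\medskip\noindent\textbf{Case 1.} There is a tight arc. Apply Claim \ref{arcs} from each of its ends. We get $p^2$ vertices $c$ for which $N^-(c)$ is a single point, and $p^2$ vertices for which $N^+(c)$ is a single point. An arc whose subspace is a direction gives $p$ vertices for which $N^-(c)$ is a line, or $p$ vertices for which $N^+(c)$ is a line. Either way $|H|\ge p^2+p$, a contradiction.

\medskip\noindent\textbf{Case 2.} There is no tight arc. Then the cluster is $\{u\}$, and two of its three arcs both leave $u$ or both enter $u$. By symmetry assume that they leave $u$, with directions $\lambda\ne\lambda'$. By Claim \ref{arcs} there are sets $X,X'$ of $p$ vertices each such that $N^-(c)$ is a coset of $\lambda$ for $c\in X$, and a coset of $\lambda'$ for $c\in X'$. These sets are disjoint. Both meet $B$, since fewer than $p$ vertices lie outside $B$.

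The set $E=\{(\psi(b),\psi(c))\mid b,c\in B,\ bc\in A(H)\}$ is a coset in $M^4$. So the nonempty sets among $E(z)=\{y\mid(y,z)\in E\}$ are cosets of one subspace. We have $N^-(c)\subseteq E(\psi(c))$ for $c\in B$, so this subspace contains $\lambda+\lambda'=M^2$. If $c\in B$ is alone in its block, then $N^-(c)=E(\psi(c))$, which is not a line. Hence each of the $2p$ vertices of $X\cup X'$ lies outside $B$ or in a block of size at least two. Therefore
\[
|H|-p^2=|V(H)\setminus B|+\sum_{z\in M^2}\big(|\psi^{-1}(z)|-1\big)\ \ge\ \tfrac12|X\cup X'|=p,
\]
again a contradiction. This proves Lemma \ref{extra}. \qed

\subsection{Correctness Proof for the Constructions}\label{verify}

\begin{lemma}\label{correct}
Let $k\ge3$. Each of $\bS_P$, $\mathbb{B}_P$, $D_P$ and $H_P$ has a weak $k$-NU if and only if no prime in $P$ divides $k$. Moreover, $H_P$ is a core.
\end{lemma}
\pf \textbf{Missing arities.} Suppose some $p\in P$ divides $k$. For $\bS_P$ and $\mathbb{B}_P$ the sets $X_i$ are closed, and Observation \ref{net} applies. For the two digraphs it is enough to show that the relations $\theta_1,\theta_2,\theta_3$ of the disjoint union of the nets are closed.

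In $D_P$ the points are the vertices with an out-neighbor. The arcs between points form the graph of the bijection $\mu(x,y)=(y,x+y)$. Having a common out-neighbor is the relation $\theta_1$. Since $\sigma_1\mu=\sigma_2$ and $\sigma_2\mu=\sigma_3$, the relations $\theta_2$ and $\theta_3$ are the preimages of $\theta_1$ under $\mu$ and $\mu^2$. In $H_P$, two vertices are related by $\theta_r$ exactly when they have a common out-neighbor that has an arc to $w_r$.

\medskip\noindent\textbf{Other arities.} Suppose no $p\in P$ divides $k$. The operations defined below visibly satisfy the weak NU identities, so we only check that they are polymorphisms.

For $\bS_P$ and $\mathbb{B}_P$, take the average if all entries lie in one $X_i$, and otherwise take the least entry in a fixed linear order. This is well defined because a tuple lying in two of the sets is constant. It preserves all the relations.

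For $D_P$, on a tuple that meets several parts take the first entry belonging to the smallest prime. Both ends of an arc of $D_P^k$ meet the same parts in the same positions, so these arcs are preserved. Inside one part put $\rho([c])=c$, and $\rho(a)=\sigma_1(\mu^{-1}(a))$ for points $a$. Every arc $ab$ then has $\rho(b)=\sigma_1(a)$. Send a tuple of points to its average, and any other tuple $(b_1,\dots,b_k)$ to $[k^{-1}\sum_i\rho(b_i)]$. The tail of an arc is a tuple of points, with average $a$ say. Its head is sent to $\mu(a)$ or to $[\sigma_1(a)]$, as required.

For $H_P$ we use the following rules.
\begin{enumerate}
\item If the entries are on different levels, take the first entry of the lowest level.
\item If the entries are all points, or all lines of one class, take their average when they belong to one prime. Otherwise take the first entry belonging to the smallest prime.
\item Send any other tuple on level $1$ to $*$.
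\item Send a tuple on a level at least $2$ to a vertex of that level. It lies on $Q_s$ if all entries lie on $Q_s$, and on $Q_\infty$ otherwise. Its letter is $u$ if some entry has letter $u$, otherwise $v$ if some entry has letter $v$, and otherwise $t$.
\end{enumerate}
Rule 1 selects the same position at both ends of an arc. An arc from level $0$ to level $1$ is preserved because each $\sigma_r$ is linear and every point has an arc to $*$. For an arc from level $1$ to level $2$, the head is sent to $w_\infty$ unless all its entries equal one $w_s$ with $s\le6$. In that case Rule 2 returns an in-neighbor of $w_s$.

On higher levels both ends of an arc are sent to the same path. The arcs $t_0t_1$ and $t_7t_8$ are clearly preserved. Otherwise the tail entries are among $t_h,v_h$ and the head entries are among $u_h,t_{h+1}$, for some $1\le h\le6$. The result is $t_ht_{h+1}$ only if every coordinate uses this arc, and then the path is $Q_h$. In all other cases the result is $t_hu_h$, $v_hu_h$ or $v_ht_{h+1}$, and the path is not $Q_h$. So the result is an arc.

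\medskip\noindent\textbf{$H_P$ is a core.} Let $g$ be a homomorphism from $H_P$ to itself. As $H_P$ is weakly connected, $g$ changes all levels by the same amount, which must be $0$. The weakly connected components above level $2$ are the seven paths without their first vertices, so $g$ maps each path into a path. Let $1\le s\le6$. Among the arcs from level $s+2$ to level $s+3$, only the arc $t_st_{s+1}$ of $Q_s$ is the middle arc of a directed path with three arcs. So $g$ maps $Q_s$ into itself and fixes $w_s$.

It follows that $g$ maps lines to lines of the same class. The points and lines of a prime $p$ induce a weakly connected digraph, so they are mapped to those of a single prime $p'$. On the three classes we obtain maps $g_r:\Z_p\to\Z_{p'}$ with $g_1(x)+g_2(y)=g_3(x+y)$. Since $w_4,w_5,w_6$ are fixed, $g_1(0)=g_2(0)=0$ and $g_3(1)=1$. So the three maps are equal and additive, and they send $1$ to $1$. Hence $p'=p$, and all lines and points are fixed.

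Finally, $g$ fixes $*$, which is the only common out-neighbor of all points, and $w_\infty$, which is the only out-neighbor of $*$. Each of the seven paths is now mapped into itself with both ends fixed, and hence onto itself. So $g$ is bijective. \qed

{\small
\begin{thebibliography}{99}
\bibitem{BD} L. Barto and O. Draganov. The minimal arity of near unanimity polymorphisms. arXiv:1712.01731.
\bibitem{BK} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8(1), 2012.
\bibitem{BS} L. Barto and D. Stanovsk\'y. Polymorphisms of small digraphs. \emph{Novi Sad J. Math.} 40(2), 2010.
\bibitem{Bul} A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS} 2017. arXiv:1703.03021.
\bibitem{BDJN} J. Bul\'in, D. Deli\'c, M. Jackson and T. Niven. A finer reduction of constraint problems to digraphs. \emph{Logical Methods in Computer Science} 11(4), 2015.
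\bibitem{FKMR} T. Feder, J. Kinne, A. Murali and A. Rafiey. Dichotomy for digraph homomorphism problems. arXiv:1701.02409.
\bibitem{FV} T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28:57--104, 1998.
\bibitem{HN} P. Hell and J. Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. \emph{J. Combin. Theory Ser. B} 48:92--110, 1990.
\bibitem{HM} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}. American Mathematical Society, 1988.
\bibitem{Kaz} A. Kazda. CSP for binary conservative relational structures. arXiv:1112.1099.
\bibitem{MM} M. Mar\'oti and R. McKenzie. Existence theorems for weakly symmetric operations. \emph{Algebra Universalis} 59:463--489, 2008.
\bibitem{Wil} R. Willard. Refuting Feder, Kinne and Rafiey. arXiv:1707.09440.
\bibitem{ZhukNU} D. Zhuk. The existence of a near-unanimity function is decidable. \emph{Algebra Universalis} 71:31--54, 2014.
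\bibitem{Zhuk} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020. arXiv:1704.01914.
\bibitem{ZhukS} D. Zhuk. Strong subalgebras and the constraint satisfaction problem. \emph{J. Mult.-Valued Logic Soft Comput.} 36, 2021. arXiv:2005.00593.
\end{thebibliography}
}
\end{document}
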